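\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Bc}{\mathscr{B}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Ic}{\mathscr{I}}
\newcommand{\Xc}{\mathscr{X}}

\title{Relative risk bounds when learning infinitely many indicator functions by ordinary linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

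\begin{document}
\maketitle

\begin{abstract}
One random design of size $n$ is used to fit every member of an infinite family of indicator functions by ordinary least squares, on $d$ features with leverage at most $K$. We ask when all the fits are nearly optimal at once, each relative to its own best approximation. A finite Vapnik--Chervonenkis dimension is not enough. The largest ratio of excess risk to modelling error has a distribution-free bound if and only if the family has a finite star number, and its exact order is then $K\{d+\log\log(n/K)\}/n$. Hence the classical condition $dK=o(n)$, which is superfluous for one response, becomes necessary and sufficient. When the star number $s$ is also allowed to grow, the required sample size is not polynomial in $s$ and $d$. It is quasi-polynomial if and only if the log-rank conjecture of communication complexity is true. The results yield self-normalized error bounds for Monte Carlo integration with control variates.
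\end{abstract}

\section{Introduction}

\paragraph{Context.}
Many surrogate models can be fitted cheaply by least squares if they share their inputs, since the Gram matrix is factorized only once. \citet{PPS} studied the statistical side of this practice. For a Vapnik--Chervonenkis (VC) class of responses, they bounded the largest excess risk in terms of the largest weighted modelling error in the class. Every response thus receives the guarantee of the hardest one. For the indicator of a rare event, or of a set that the features describe almost perfectly, this can be far weaker than what the response would get if it were analysed alone.

\paragraph{Framework.}
Let $\Fc$ be a family of $\{0,1\}$-valued functions on a space $\Xc$, and let $X_1,\ldots,X_n$ be independent with law $P$. Each $f\in\Fc$ is regressed on a feature map $h:\Xc\to\reals^d$, which gives a coefficient vector $\hat\beta_f$. The risk $L_f(b)=\E[\{f(X)-h(X)^\T b\}^2]$ is minimal at $\beta_f$. We write $K$ for a bound on the leverage function $q=h^\T G^{-1}h$, where $G=\E[h(X)h(X)^\T]$.

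For one response, least squares has a multiplicative guarantee: if $K\log(2d)=o(n)$, then
\begin{equation}\label{eq:single}
L_f(\hat\beta_f)=\{1+O_\pr(K/n)\}\,L_f(\beta_f),
\end{equation}
however small $L_f(\beta_f)$ is. Results of this kind are due to \citet{CDL} and \citet{BCCK}. They relax the growth condition $dK=o(n)$ of \citet{Newey}.

\paragraph{Learning each response at its own accuracy.}
We ask for which families a multiplicative guarantee holds for all responses simultaneously, and at what sample size. The quantity to control is
\[
R_n=\sup_{f\in\Fc}\frac{L_f(\hat\beta_f)-L_f(\beta_f)}{L_f(\beta_f)}.
\]
The answer depends on the \emph{star number} of $\Fc$, the order of the largest identity matrix, or complement of one, of the form $(f_i(x_j))$. If it is infinite, then $R_n$ has no distribution-free bound, even when the only feature is an intercept. If it is finite and $\Fc$ is infinite, Theorem~\ref{thm:main} shows that in the worst case over $P$ and $h$,
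\[
R_n\ \text{ is of exact order }\ \frac Kn\Bigl(d+\log\log\frac nK\Bigr).
\]
The rate is the same for all such families, and it tends to zero precisely when Newey's condition holds.

\paragraph{A link with the log-rank conjecture.}
The constant in this rate depends on the star number $s$. By analogy with VC theory, one would expect a sample size polynomial in $s$, $d$ and $K$ to suffice. This is false. Subtracting $d$ features can turn a family without large stars into one that has them, and the possible gain is governed by the number of monochromatic rectangles needed to cover a $0/1$ matrix of rank about $d$ (Theorems~\ref{thm:rank} and~\ref{thm:cover}). Consequently, quasi-polynomially many inputs always suffice if and only if the log-rank conjecture of \citet{LS} holds (Corollary~\ref{cor:logrank}). We prove this equivalence and make no progress on the conjecture itself.

\paragraph{Application to Monte Carlo integration with control variates.}
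Integrating the fitted functions gives the control variate estimates of \citet{PS}. We bound their errors simultaneously, each in units of its own residual standard deviation (Theorem~\ref{thm:cv}). This covers the estimation of a univariate distribution function, tails included.

\paragraph{Related results.}
For half-lines and an intercept alone, $nR_n$ is the square of the standardized Kolmogorov--Smirnov statistic of \citet{Jaeschke} and \citet{Eicker}. Ratio-type empirical processes over general classes were studied by \citet{Alexander} and \citet{GK}. Their bounds involve a distribution-dependent capacity function and typically a lower cut-off on the variance. We impose no cut-off, and our class of residuals changes with an arbitrary feature map. The star number was introduced by \citet{HY}, who showed that it is the worst-case value of the disagreement coefficient, a form of that capacity function. Its role in the absence of features is therefore to be expected, and our contribution concerns its interaction with the feature space. We rely on a decomposition theorem for bipartite graphs due to \citet{Atminas}. Real-valued responses are not treated here.

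\paragraph{Paper outline.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results and Section~\ref{sec:sketch} describes their proofs. Section~\ref{sec:MC} treats control variates. Complete proofs are in the appendices, the last of which states the results (F1)--(F7) quoted from the literature.

\section{Learning multiple response functions at their own accuracy}\label{sec:setup}

\paragraph{Linear model and ordinary least squares estimator.}
We follow the notation of \citet{PPS}. Let $P_n$ be the empirical distribution, $\|\cdot\|$ the norm of $L^2(P)$ and $|\cdot|_2$ the Euclidean norm. The whitened feature map is $\hbar=G^{-1/2}h$, so that $q=|\hbar|_2^2$ and $P(q)$ is the number of features. With $H_n=P_n(\hbar\hbar^\T)$, the best approximation of $f$ and the fitted function are
\[
\Pi f=\hbar^\T P(\hbar f),\qquad \hat f=\hbar^\T H_n^{-1}P_n(\hbar f).
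\]
The residual $\eps_f=f-\Pi f$ satisfies $P(\hbar\eps_f)=0$. Put $\sigma_f=\|\eps_f\|$. Then $L_f(\beta_f)=\sigma_f^2$ and
\begin{equation}\label{eq:excess}
L_f(\hat\beta_f)-L_f(\beta_f)=\|\hat f-\Pi f\|^2=|H_n^{-1}P_n(\hbar\eps_f)|_2^2.
\end{equation}

\paragraph{Worst-case relative excess risk.}
We set $R_n=\infty$ if $H_n$ is singular. Otherwise, a response with $\sigma_f=0$ is almost surely recovered exactly. Ratios $0/0$ and suprema over empty sets are read as $0$. Thus $R_n\le r$ means that $L_f(\hat\beta_f)\le(1+r)L_f(\beta_f)$ for every $f\in\Fc$.

\paragraph{Relative excess risk of a single response.}
By independence,
\begin{equation}\label{eq:second}
\E|P_n(\hbar\eps_f)|_2^2=n^{-1}P(q\eps_f^2)\le K\sigma_f^2/n.
\end{equation}
Together with \eqref{eq:excess} and the eigenvalue bound (F2), this gives \eqref{eq:single}. The rate $K/n$ is the benchmark for what follows.

\section{Convergence rate of the worst-case relative excess risk}\label{sec:main}

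\subsection{Notation}
The letters $c,C$ denote positive universal constants, and $C_s$ a constant depending only on $s$. Their values may change between occurrences. We also fix a sufficiently large universal integer $C_0$. Put $\ell(x)=\log\log(16x)$, which exceeds $1$ for $x\ge1$, and $\med(Y)=\inf\{y:\pr(Y\le y)\ge1/2\}$. Ranks are taken over the reals.

\subsection{Conditions}

\begin{condition}\label{cond:F}
The family $\Fc$ is a nonempty, at most countable set of measurable functions $\Xc\to\{0,1\}$. Singletons of $\Xc$ are measurable.
\end{condition}

\begin{condition}\label{cond:h}
The map $h$ has at most $d$ components, $G$ is invertible, and $q(x)\le K$ for all $x$, where $1\le d\le K$.
\end{condition}

Both conditions are assumed throughout. The worst case over distributions and feature maps is
\[
\rho_n(\Fc,d,K)=\sup\{\med(R_n):(P,h)\text{ satisfies Condition~\ref{cond:h}}\}.
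\]
Lemma~\ref{lem:reduce} below extends our upper bounds from the median to any other quantile.

\begin{definition}[Star number]
A star of size $m$ consists of $x_1,\ldots,x_m\in\Xc$, $f_1,\ldots,f_m\in\Fc$ and $\gamma\in\{0,1\}$ such that $f_i(x_j)=\gamma$ if and only if $i\ne j$. The star number $s(\Fc)$ is the supremum of these sizes.
\end{definition}

The number defined by \citet{HY} lies between $s(\Fc)-1$ and $2s(\Fc)$. The VC dimension is at most $s(\Fc)$. A \emph{chain}, that is, a family totally ordered pointwise, has star number $1$. Windows of a fixed width sliding over a bounded range have a finite star number. Intervals, quadrants and half-planes form VC classes with an infinite star number.

\begin{definition}[Star number of rank $r$]
The flip of a square $0/1$ matrix $M$ is obtained by replacing each $M_{ii}$ by $1-M_{ii}$. For $r\ge1$, let $s_r(\Fc)$ be the supremum of all $m$ for which there are distinct $x_1,\ldots,x_m\in\Xc$ and $f_1,\ldots,f_m\in\Fc$ such that the flip of $(f_i(x_j))$ has rank at most $r$.
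\end{definition}

\begin{definition}[Cover number]
A monochromatic rectangle is a constant submatrix. Let $\chi(r)$ be the smallest number such that every $0/1$ matrix of rank at most $r$ can be covered by $\chi(r)$ monochromatic rectangles.
\end{definition}

Such a matrix has at most $2^r$ distinct rows and $2^r$ distinct columns, so $\chi(r)\le4^r$.

\subsection{Main results}

\begin{theorem}[Convergence rate of worst-case relative excess risk]\label{thm:main}
Let $n\ge C_0K\log(4d)$.
\begin{enumerate}[(a)]
\item If $\Fc$ is finite, then $\rho_n(\Fc,d,K)\le64\,|\Fc|\,K/n$.
\item If $\Fc$ is infinite and $s(\Fc)\le s<\infty$, then
\[
c\,\frac Kn\{d+\ell(n/K)\}\le\rho_n(\Fc,d,K)\le C_s\,\frac Kn\{d+\ell(n/K)\}.
\]
The upper bound holds for finite families as well.
\item If $s(\Fc)=\infty$, then $\rho_n(\Fc,d,K)=\infty$.
\end{enumerate}
\end{theorem}

Since $\ell(x)/x\to0$ as $x\to\infty$, the next statement is immediate.

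\begin{corollary}[Sharp growth condition]
Let $\Fc$ be infinite and let $n\ge C_0K_n\log(4d_n)$. Then $\rho_n(\Fc,d_n,K_n)\to0$ if and only if $s(\Fc)<\infty$ and $d_nK_n=o(n)$.
\end{corollary}

Our proof gives a very large $C_s$. The next theorem makes the dependence on the family explicit, at the price of polynomial factors and a change of rank from $d-1$ to $2d$.

\begin{theorem}[Dependence on the family]\label{thm:rank}
If $\Fc$ has VC dimension $v$ and $n\ge8K\log(4d)$, then
\[
\rho_n(\Fc,d,K)\le C\,dK^2(d+v)\,\{s_{2d}(\Fc)+d^2\}\,\frac{\log n}{n}.
\]
If $d\ge2$, $K\ge2d$ and $n\ge C_0d^2$, then
\[
\rho_n(\Fc,d,K)\ge\frac{s_{d-1}(\Fc)-3d^2}{32\,n}.
\]
\end{theorem}

\begin{theorem}[Stars and rectangle covers]\label{thm:cover}
Every family satisfies $s_r(\Fc)\le s(\Fc)\chi(r)$. Conversely, for all integers $r\ge1$ and $s\ge12r^2$, there is a family on a finite set with $s(\Fc)\le s$, VC dimension at most $r+1$, and
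\[
s_r(\Fc)\ge\frac{s\,\chi(r)}{72\,r}.
\]
\end{theorem}

Let $n^*(s,d)$ be the smallest integer such that $\rho_n(\Fc,d,2d)\le1$ for all $n\ge n^*(s,d)$ and all families, on any space, with $s(\Fc)\le s$. From this sample size on, with probability at least $1/2$, every fit has at most twice the risk of its best approximation. For fixed $s$, Theorem~\ref{thm:main} shows that $n^*(s,d)$ is of order $d^2$.

The log-rank conjecture asserts that the deterministic communication complexity of a $0/1$ matrix of rank $r$ is bounded by a polynomial in $\log r$. Up to constants, this complexity lies between the logarithm of the size of a smallest monochromatic cover and the square of that logarithm \citep{AUY}. The conjecture is therefore equivalent to $\log\chi(r)$ being bounded by a polynomial in $\log r$. For large $r$,
\begin{equation}\label{eq:chi}
\exp(c\log^2r)\le\chi(r)\le\exp(C\sqrt r).
\end{equation}
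The lower bound is due to \citet[Corollary~4.1]{Pabbaraju}, who sharpened \citet{Balodis}, and the upper bound to \citet{ST}.

\begin{corollary}[Sample size and the log-rank conjecture]\label{cor:logrank}
For $d\ge2$,
\[
c\,\chi(d-1)-Cd^2\le n^*(s,d)\le(2sd)^C\chi(2d),
\]
where the first inequality requires $s\ge12d^2$. In particular:
\begin{enumerate}[(a)]
\item $n^*(12d^2,d)\ge\exp(c\log^2d)$ for large $d$, so no polynomial in $s$ and $d$ bounds $n^*(s,d)$;
\item $\log n^*(s,d)$ is bounded by a polynomial in $\log(2sd)$ if and only if the log-rank conjecture holds.
\end{enumerate}
\end{corollary}

The lower bound in Corollary~\ref{cor:logrank} comes from responses whose modelling error is far below $1/n$. It is specific to multiplicative guarantees and does not conflict with additive bounds for VC classes.

\section{Sketch of proof of Theorems~\ref{thm:main}--\ref{thm:cover}}\label{sec:sketch}

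The upper bounds go through the self-normalized supremum
\[
Z_n=\sup_{f\in\Fc}|P_n(\hbar\eps_f)|_2/\sigma_f.
\]

\begin{lemma}\label{lem:reduce}
If $0<\delta<1$ and $n\ge8K\log(2d/\delta)$, then $R_n\le16\delta^{-2}(\E Z_n)^2$ with probability at least $1-\delta$.
\end{lemma}

The difficulty is that $\sigma_f$ ranges over arbitrarily many scales. For a chain, a single small set approximates every response at its own scale.

\begin{lemma}\label{lem:net}
Let $\Fc$ be a finite chain and let $W\subset L^2(P)$ be a linear space of dimension at most $d$. There is a set $\Bc\subset\Fc$ with $|\Bc|\le2d$ such that each $f\in\Fc$ satisfies $\|f-b\|\le3\dist(f,W)$ for some $b\in\Bc$.
\end{lemma}

A residual is then the sum of an element of a fixed space of dimension at most $3d$ and an increment of the chain starting in $\Bc$. Both parts can be controlled sharply. By the theorem of \citet{Atminas}, a family with a finite star number splits into boundedly many chains. This leads to the following bound.

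\begin{proposition}[Self-normalized process modulo a linear space]\label{prop:ratio}
Let $s(\Fc)\le s$ and let $W$ be a linear space of square-integrable functions of dimension at most $d$. Let $\phi$ be a measurable map into a Euclidean space with $|\phi|_2^2\le\kappa$ and $P(|\phi|_2^2)\le d$, where $1\le\kappa\le n$. Then
\[
\E\sup_{f\in\Fc,\,g\in W}\frac{|(P_n-P)\{\phi(f-g)\}|_2}{\|f-g\|}\le C_s\sqrt{\frac\kappa n\{d+\ell(n/\kappa)\}}.
\]
\end{proposition}

For Theorem~\ref{thm:rank} we study the envelope $\Psi=\sup_{f:\sigma_f>0}|\eps_f|/\sigma_f$, whose square is the sensitivity function in the sense of \citet{LaS}. If $\Psi$ is often large, a random sample contains many points each of which carries almost all of some residual. The corresponding responses form a matrix that is nearly of rank $d$ off the diagonal. Because its entries are integers, the approximation can be made exact.

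\begin{lemma}\label{lem:round}
Let $M$ be an $m\times m$ matrix with entries in $\{0,1\}$. Let $E$ be a real matrix with $\rank(M-E)\le d$ and
\[
\sum_{j\ne i}E_{ij}^2<\min\{E_{ii}^2,1/(8d)\},\qquad i=1,\ldots,m.
\]
Then $M$ has a principal submatrix of order at least $m-14d^2$ whose flip has rank at most $2d$.
\end{lemma}

\begin{proposition}[Tail of the envelope]\label{prop:env}
For all $t>0$, we have $P(\Psi^2>t)\le\Lambda/t$, where $\Lambda=128\,dK\{s_{2d}(\Fc)+14d^2\}$.
\end{proposition}

The upper bound in Theorem~\ref{thm:rank} follows by truncation. For the lower bound, the features span the rows of the flipped matrix, so each response differs from a function in the model at one point only. We give these points a total mass of $2/n$. The design is likely to contain one of them, and least squares then gives it far too much weight. Finally, the families in Theorem~\ref{thm:cover} are flips of matrices sampled from a low-rank matrix that is hard to cover.

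\section{Relative bound for Monte Carlo integration with control variates}\label{sec:MC}

\subsection{Mathematical background for control variates}
Suppose the span of the features in $L^2(P)$ contains the constants and the integrals of the features are known. The control variate estimate of $P(f)$ is $\hat\alpha_f=P(\hat f)$. \citet[Theorem~3]{PPS} bound $\sup_f|\hat\alpha_f-P(f)|$ in terms of $\sup_f\sigma_f$. We consider instead
\[
T_n=\sup_{f\in\Fc}|\hat\alpha_f-P(f)|/\sigma_f.
\]
Since $P(\Pi f)=P(f)$, Eq.~\eqref{eq:excess} gives $T_n^2\le R_n$.

\subsection{Uniform relative error bound}

\begin{theorem}[Relative error of control variate estimates]\label{thm:cv}
Let $s(\Fc)<\infty$. Let $(P,h)$ depend on $n$ and satisfy Condition~\ref{cond:h} with $K_n\log(2d_n)=o(n)$, the constants being in the span of the features. Then
\[
T_n=O_\pr\left(\sqrt{\frac{d_n+\log\log n}{n}}\left(1+\sqrt{\frac{d_nK_n}{n}}\right)\right),\qquad n\to\infty.
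\]
If moreover $\Fc$ is infinite and $d_n^2=O(n)$, there is such a sequence with $K_n=d_n$ for which $\med(T_n)$ has this order.
\end{theorem}

The theorem applies to the indicators $\1\{g\le y\}$, $y\in\mathbb{Q}$, which arise in quantile estimation for a simulated output $g$. It has no distribution-free analogue for bivariate distribution functions, since the lower bounds in Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:rank} are proved for $T_n^2$.

\appendix

\section{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By (F2), the event $\Omega_n=\{\lambda_{\min}(H_n)\ge1/2\}$ has probability at least $1-\delta/2$. On this event, $R_n\le4Z_n^2$ by \eqref{eq:excess}. By Markov's inequality, $Z_n\le2\E Z_n/\delta$ with probability at least $1-\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $\sigma(f)=\dist(f,W)$. Run through $\Fc$ in order of nondecreasing $\sigma$, and add $f$ to $\Bc$ if $\|f-b\|^2>8\sigma(f)^2$ for all $b$ already in $\Bc$. The approximation property holds by construction. Distinct $b,b'\in\Bc$ satisfy
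\[
\|b-b'\|^2>8\max\{\sigma(b),\sigma(b')\}^2.
\]
List $\Bc$ as $b_0\le\cdots\le b_m$ and suppose $m\ge1$. The increments $\Delta_i=b_i-b_{i-1}$ have disjoint supports and satisfy
\[
\dist(\Delta_i,W)^2\le\{\sigma(b_i)+\sigma(b_{i-1})\}^2<\|\Delta_i\|^2/2.
\]
So the functions $\Delta_i/\|\Delta_i\|$ are orthonormal, and their projections on $W$ have squared norms larger than $1/2$. By Bessel's inequality these squared norms sum to at most $d$. Hence $m<2d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $I,J$ be disjoint index sets of size $2d$, and let $\lambda_1\ge\cdots\ge\lambda_{2d}$ be the singular values of $M_{IJ}$. We have $\sum_{k\le d}\lambda_k^2\le|M_{IJ}|_F^2\le4d^2$, where $|\cdot|_F$ is the Frobenius norm. By the Eckart--Young theorem, $\sum_{k>d}\lambda_k^2\le|E_{IJ}|_F^2<1/4$. The inequality of arithmetic and geometric means gives
\[
(\det M_{IJ})^2<(4d)^d(4d)^{-d}=1.
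\]
The determinant is an integer, so it is zero.

Now choose disjoint $I,J$ of the largest common size $r$, possibly $0$, such that $M_{IJ}$ is invertible. By the above, $r<2d$. For $i,j\notin I\cup J$, put $B_{ij}=M_{iJ}M_{IJ}^{-1}M_{Ij}$, with $B=0$ if $r=0$. Then $\rank B\le r$. For $i\ne j$, the submatrix of $M$ with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is singular by maximality. Its Schur complement vanishes, which means that $B_{ij}=M_{ij}$.

We discard two further groups of indices. On the indices with $B_{ii}\notin\{0,1\}$, the matrix $(B_{ij}(B_{ij}-1))$ is diagonal and invertible. It is an entrywise product of matrices of ranks at most $r$ and $r+1$. There are thus at most $r(r+1)\le4d^2$ such indices.

On the $k$ indices with $B_{ii}=M_{ii}$ we have $M=B$, so there $E$ has rank at most $3d$. The matrix $D=(E_{ij}/E_{ii})$ on these indices has the same rank, trace $k$, and $|D|_F^2\le2k$. From $(\operatorname{tr}D)^2\le\rank(D)|D|_F^2$ we get $k\le6d$.

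At most $4d+4d^2+6d\le14d^2$ indices have been removed in total. On the others $B_{ii}=1-M_{ii}$, so $B$ is the flip of $M$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ratio}}

By monotone convergence, we may assume that $\Fc$ is finite. In Steps~1--3 it is a chain. Write $\ell=\ell(n/\kappa)$.

\paragraph{Step 1: Decomposition.}
Take $\Bc$ from Lemma~\ref{lem:net}. Given $f$ and $g$, choose $b\in\Bc$ with $\|f-b\|\le3\|f-g\|$. Then $\|b-g\|\le4\|f-g\|$, and we treat $b-g$ and $f-b$ separately.

The function $b-g$ lies in $W'=W+\operatorname{span}\Bc$, which has an orthonormal basis $(e_k)$ of at most $3d$ elements. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:linear}
\E\sup_{u\in W'}\frac{|(P_n-P)(\phi u)|_2^2}{\|u\|^2}\le\sum_k\E|(P_n-P)(\phi e_k)|_2^2\le\frac{3d\kappa}{n}.
\end{equation}

Next, $f-b=\pm\1_I$ for a set $I$. For fixed $b$ and a fixed sign these sets are nested, so they form at most $4d$ chains. Sets with $P(I)=0$ can be ignored. Let $\eta_i$ be independent Rademacher variables, independent of the sample, and put $S(I)=\sum_i\eta_i\phi(X_i)\1_I(X_i)$. By symmetrization,
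\begin{equation}\label{eq:sym}
\E\max_I\frac{|(P_n-P)(\phi\1_I)|_2}{\sqrt{P(I)}}\le\frac2n\E\max_I\frac{|S(I)|_2}{\sqrt{P(I)}}.
\end{equation}
Given the sample, the values of $S$ along any chain are partial sums of one Rademacher series.

\paragraph{Step 2: Large sets.}
Each $S(I)$ is a difference of two of the sums $S(\{f=1\})$. Doob's inequality gives $\E\max_f|S(\{f=1\})|_2^2\le4nP(|\phi|_2^2)\le4nd$. So the sets with $P(I)>1/\kappa$ contribute at most $8\sqrt{\kappa d/n}$ to the right-hand side of \eqref{eq:sym}.

\paragraph{Step 3: Small sets.}
Fix one of the chains and let $\Ic$ consist of its members with $0<P(I)\le1/\kappa$. Put $N(I)=nP_n(I)$ and
\[
Y=\max_{I\in\Ic}\frac{|S(I)|_2^2}{n\kappa P(I)}.
\]
For $k\in\{1,2,4,\ldots\}$, let $Y_k$ be the same maximum restricted to $k\le N(I)<2k$. Let $\xi_k$ be the minimum of $nP(I)/k$ over the $I\in\Ic$ with $N(I)\ge k$, or $\infty$ if there are none.

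If $\xi_k\le u$, then the largest $I\in\Ic$ with $P(I)\le ku/n$ contains at least $k$ sample points. Hence $\pr(\xi_k\le u)\le(ku)^k/k!\le(eu)^k$, which is at most $2^{1-k}eu$ for $u\le1/(2e)$. Applying (F3) conditionally on the sample, we obtain
\[
\pr(Y_k>y)\le2\E e^{-y\xi_k/4}=2\int_0^\infty\frac y4e^{-yu/4}\,\pr(\xi_k\le u)\,\mathrm{d}u\le2e^{-y/22}+\frac{44}{2^ky}.
\]
By Markov's inequality, the largest member of $\Ic$ contains more than $yn/\kappa$ sample points with probability at most $1/y$. Summing over the dyadic $k\le yn/\kappa$ gives, for $y\ge1$,
\[
\pr(Y>y)\le\frac{45}{y}+2\log_2(2yn/\kappa)\,e^{-y/22}.
\]
Since $\log_2(2yn/\kappa)\le3ye^{\ell}$, this is at most $C/y$ for $y\ge44\ell$.

Let $Y^*$ be the maximum of $Y$ over the chains. Then $\pr(Y^*>y)\le Cd/y$ for $y\ge44\ell$. With $t_0=\sqrt{d+44\ell}$,
\[
\E\sqrt{Y^*}\le t_0+\int_{t_0}^\infty\frac{Cd}{t^2}\,\mathrm{d}t\le C\sqrt{d+\ell}.
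\]
The small sets contribute at most $2\sqrt{\kappa/n}\,\E\sqrt{Y^*}$ to \eqref{eq:sym}. Together with \eqref{eq:linear} and Step~2, this proves the proposition for chains, with a universal constant.

\paragraph{Step 4: General families.}
Take the partitions $(\Fc_a)_{a\le t}$ and $(\Xc_j)_{j\le t}$ from (F1). We have $f-g=\sum_j(f-g)\1_{\Xc_j}$, and each term has norm at most $\|f-g\|$. The supremum in the proposition is therefore at most the sum, over $(a,j)$, of the suprema for the chain $\{f\1_{\Xc_j}:f\in\Fc_a\}$ and the space $\{g\1_{\Xc_j}:g\in W\}$. There are $t^2$ terms, and $t$ depends only on $s$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Upper bounds.}
In case (a), Eq.~\eqref{eq:second} gives $\E Z_n^2\le|\Fc|K/n$. In case (b), Proposition~\ref{prop:ratio} with $\phi=\hbar$, $\kappa=K$ and $W$ the span of the features bounds $\E Z_n$, because $P(\hbar\eps_f)=0$. In both cases, apply Lemma~\ref{lem:reduce} with $\delta=1/2$.

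\paragraph{Step 2: Infinite star number.}
Let $h=1$ and let $P$ be uniform on a star of size $m\ge2n$. If $X_1=x_i$, then $|P_n(f_i)-P(f_i)|\ge1/n-1/m\ge1/(2n)$, while $\sigma_{f_i}^2\le1/m$. So $R_n=T_n^2\ge m/(4n^2)$, and $m$ is arbitrary.

\paragraph{Step 3: Lower bound for half-lines.}
Let $P$ be uniform on $(0,1]$ and let the features be the indicators of the cells $((k-1)/K,k/K]$, $k=1,\ldots,d$. Then $q\le K$. Let $N_k$ be the number of sample points in cell $k$, and $F_k$ the empirical distribution function of their positions after rescaling the cell to $(0,1]$. Given the counts, these positions are independent and uniform.

For $0<u<1$, the indicator of $(0,(k-1+u)/K]$ has modelling error $u(1-u)/K$ and excess risk $\{F_k(u)-u\}^2/K$. For the family of these indicators,
\begin{equation}\label{eq:hist}
R_n=\max_{k\le d}\sup_{0<u<1}\frac{\{F_k(u)-u\}^2}{u(1-u)}.
\end{equation}
As $C_0$ is large, Chernoff's bound shows that all $N_k$ lie in $[n/(2K),2n/K]$ with probability at least $0.99$. We condition on such counts. By (F5), with probability at least $0.99$,
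\[
R_n\ge N_1^{-1}\log\log N_1\ge c\,(K/n)\,\ell(n/K).
\]
This suffices if $d<16$. If $d\ge16$, let $U$ be the smallest of all the rescaled positions, of which there are at least $dn/(2K)$. With probability at least $1-e^{-2}$, we have $U\le4K/(dn)\le K/(4n)$. In the cell of that point, $F_k(U)\ge K/(2n)$. Taking $u=U$ in \eqref{eq:hist} gives $R_n\ge Kd/(64n)$. Altogether, $R_n\ge c(K/n)\{d+\ell(n/K)\}$ with probability greater than $3/4$.

\paragraph{Step 4: Transfer to an arbitrary infinite family.}
When $u$ is restricted to multiples of $2^{-j}$, the right-hand side of \eqref{eq:hist} increases to its unrestricted value as $j\to\infty$, by right continuity. After halving $c$, the bound of Step~3 therefore holds with probability greater than $1/2$ for some finite $j$. In this model the features and the responses are constant on finitely many consecutive intervals, and each response indicates an initial segment of them.

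It remains to find, for every $m$, points $x_1,\ldots,x_m$ and functions $f_1,\ldots,f_m\in\Fc$ with $f_i(x_k)=\1\{k\le i\}$. The masses and feature values of the intervals can then be assigned to these points, with $h=0$ elsewhere.

Apply (F1) to a subfamily of size $N$. Some part $\Fc_a$ has at least $N/t$ members, and these are determined by their restrictions to the $t$ blocks. On some block, the restrictions form a chain with at least $(N/t)^{1/t}$ distinct members. Choosing one point in each difference of consecutive members gives the required configuration, as $N$ is arbitrary. \qed

\section{Proof of Proposition~\ref{prop:env} and Theorem~\ref{thm:rank}}

\paragraph{Step 1: Tail of the envelope.}
Put $\theta=32dK$ and $N=\lfloor t/(2\theta)\rfloor$. Let $Y_0,\ldots,Y_N$ be independent with law $P$. Call the index $i$ \emph{exposed} if some $f_i\in\Fc$ satisfies
\[
\eps_{f_i}(Y_i)^2>\theta\sum_{j\ne i}\eps_{f_i}(Y_j)^2.
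\]
Exposed indices carry distinct points. On these indices, let $M_{ij}=f_i(Y_j)$ and $E_{ij}=\eps_{f_i}(Y_j)$. Then $M-E=(\Pi f_i(Y_j))$ has rank at most $d$. Since $|\Pi f|\le\sqrt q\,\|f\|\le\sqrt K$, we have $E_{ii}^2\le4K=\theta/(8d)$. So Lemma~\ref{lem:round} applies, and there are at most $m_0=s_{2d}(\Fc)+14d^2$ exposed indices. By exchangeability, $0$ is exposed with probability at most $m_0/(N+1)$.

Condition on a value of $Y_0$ with $\Psi(Y_0)^2>t$, and choose $f$ with $\eps_f(Y_0)^2>t\sigma_f^2\ge2\theta N\sigma_f^2$. By Markov's inequality, $\sum_{j\ge1}\eps_f(Y_j)^2\le2N\sigma_f^2$ with probability at least $1/2$, and then $0$ is exposed. Hence
\[
P(\Psi^2>t)\le\frac{2m_0}{N+1}\le\frac{4\theta m_0}{t}=\frac\Lambda t.
\]
This proves Proposition~\ref{prop:env}.

\paragraph{Step 2: Truncation.}
We may assume that $v$ and $\Lambda$ are finite. Put $w=d+v+1$. By Lemma~\ref{lem:reduce}, the upper bound in Theorem~\ref{thm:rank} follows from
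\begin{equation}\label{eq:goal}
\E Z_n\le C\sqrt{K\Lambda w\log(n)/n}.
\end{equation}
If $w\log n\ge n$, this holds because $\E Z_n\le\sqrt K\,P(\Psi)\le2\sqrt{K\Lambda}$. Otherwise put $\tau^2=\Lambda n/(w\log n)$. For $\sigma_f>0$, let $\psi_f$ be $\eps_f/\sigma_f$ clipped to $[-\tau,\tau]$. The clipping error is at most $(\Psi-\tau)_+$, whose mean is at most $\Lambda/\tau$. Therefore
\begin{equation}\label{eq:trunc}
\E Z_n\le\E\sup_{f,u}|(P_n-P)(u^\T\hbar\,\psi_f)|+2\sqrt K\Lambda/\tau,
\end{equation}
where $u$ ranges over a countable dense subset of the unit sphere. The last term has the order required in \eqref{eq:goal}.

\paragraph{Step 3: The truncated process.}
Consider the subgraphs of the functions $\lambda f+b^\T\hbar$, with $\lambda$ and $b$ arbitrary, on $k\ge w$ points of $\Xc\times\reals$. By Sauer's lemma, $f$ has at most $(ek/w)^w$ traces. For each trace, the functions form a linear space of dimension at most $d+1$, and their subgraphs pick out at most $(ek/w)^w$ subsets. Shattering requires $2^k\le(ek/w)^{2w}$, and so $k\le10w$. Clipping does not create new shattered sets.

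By the first part of (F4), the class $\{\psi_f\}$ has covering numbers at most $(C/\eta)^{Cw}$ at radius $\eta\tau$ in every $L^2(Q)$. The unit sphere has an $\eta$-net of size at most $(3/\eta)^d$. The products in \eqref{eq:trunc} are bounded by $U=\sqrt K\tau$, and hence have covering numbers at most $(C/\eta)^{Cw}$ at radius $\eta U$. Their second moments are at most $K$, and thus at most $\nu^2:=K\Lambda$. Since $1\le U/\nu\le\sqrt n$, the second part of (F4) bounds the first term in \eqref{eq:trunc} by
\[
C\bigl\{\nu\sqrt{w\log(n)/n}+Uw\log(n)/n\bigr\}=2C\sqrt{K\Lambda w\log(n)/n}.
\]
This proves \eqref{eq:goal}.

\paragraph{Step 4: Construction for the lower bound.}
Let $x_1,\ldots,x_m$ and $f_1,\ldots,f_m$ be as in the definition of $s_{d-1}(\Fc)$, with flip $B$. We may assume $m>3d^2$. View the rows of $B$ as functions on these points. Let the components of $h$ be a basis of the space spanned by the rows and the constant $1$, and put $h(x)=h(x_1)$ elsewhere. There are at most $d$ components.

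By (F6), there is a probability measure $\xi$ on at most $d^2$ of the points for which the leverage is at most $d$ everywhere. Let $J$ be the set of the other points, so that $|J|\ge m-d^2\ge8$. Define
\[
P=(1-2/n)\,\xi+(2/n)\operatorname{Unif}(J).
\]
The Gram matrix under $P$ dominates half of that under $\xi$, so $q\le2d\le K$. Each $x_j\in J$ has mass $p=2/(n|J|)\le1/(4n)$. On the support of $P$, the response $f_j$ is a linear combination of the features plus or minus $\1_{\{x_j\}}$. In particular, $\sigma_{f_j}^2\le p$.

\paragraph{Step 5: The weights.}
We have $P(\hat f)=n^{-1}\sum_i\omega_if(X_i)$ with $\omega_i=P(\hbar)^\T H_n^{-1}\hbar(X_i)$. The constants are in the model, so $P(\hbar)^\T\hbar=1$ and $H_nP(\hbar)=P_n(\hbar)$. It follows that
\[
\omega_i-1=-\{(P_n-P)(\hbar)\}^\T H_n^{-1}\hbar(X_i).
\]
On $\Omega_n$, this is at most $2\sqrt{2d}\,|(P_n-P)(\hbar)|_2$ in absolute value. Now $\E|(P_n-P)(\hbar)|_2^2\le d/n$ and $n\ge C_0d^2$. By (F2) and Markov's inequality, all $\omega_i$ are at least $1/2$ with probability at least $0.9$.

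With probability at least $1-e^{-2}$, the sample contains some $x_j\in J$. When both events occur,
\[
|P(\hat f_j)-P(f_j)|=\Bigl|\frac1n\sum_{i:X_i=x_j}\omega_i-p\Bigr|\ge\frac1{4n}.
\]
Thus $R_n\ge T_n^2\ge1/(16n^2p)=|J|/(32n)$ with probability greater than $1/2$. \qed

\section{Proof of Theorem~\ref{thm:cover} and Corollary~\ref{cor:logrank}}

\paragraph{Step 1: Upper bound.}
Suppose the flip $B$ of $(f_i(x_j))_{i,j\le m}$ has rank at most $r$, and cover $B$ by $\chi(r)$ monochromatic rectangles. If one rectangle contains the diagonal entries with indices in $I$, it contains $I\times I$. Then $(x_i,f_i)_{i\in I}$ is a star, so $|I|\le s(\Fc)$. Hence $m\le s(\Fc)\chi(r)$.

\paragraph{Step 2: Sampling a matrix that is hard to cover.}
Let $A$ be a $0/1$ matrix of rank at most $r$, without repeated rows or columns, that requires $\chi(r)$ rectangles. It has at most $4^r$ entries. By (F7), there are $\chi^*\ge\max\{1,\chi(r)/(3r)\}$ and a probability measure $\mu$ on the entries that gives mass at most $1/\chi^*$ to each monochromatic rectangle.

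A maximal monochromatic rectangle is determined by its colour and by at most $r+1$ of its rows whose affine hull contains the others. Indeed, these rows determine its set of columns, which in turn determines its set of rows. So there are at most $2^{1+r(r+1)}\le2^{3r^2}$ maximal monochromatic rectangles.

Draw $m=\lfloor s\chi^*/12\rfloor$ entries $(a_i,b_i)$ independently from $\mu$. Note that $m\ge s\chi^*/24\ge s\chi(r)/(72r)$. The number of draws in a given monochromatic rectangle is binomial with mean at most $s/12$. It reaches $s/2$ with probability at most $(e/6)^{s/2}\le2^{-6r^2}$. We can therefore fix an outcome in which every monochromatic rectangle contains fewer than $s/2$ draws.

Let $B_{ij}=A_{a_ib_j}$, so that $\rank B\le r$. Let $\Xc=\{1,\ldots,m\}$ and let $\Fc$ consist of the rows $f_i$ of the flip of $B$. Then $s_r(\Fc)\ge m$.

\paragraph{Step 3: Star number and VC dimension.}
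Consider a star with functions $f_{i_1},\ldots,f_{i_k}$, points $j_1,\ldots,j_k$ and colour $\gamma$. The $i_t$ are distinct, and so are the $j_t$. On the positions $t$ with $i_t=j_t$, the submatrix of $B$ is constant, equal to $\gamma$. The corresponding draws lie in one monochromatic rectangle of $A$, so there are fewer than $s/2$ such positions.

Join two of the remaining positions $t,u$ if $i_t=j_u$ or $i_u=j_t$. This graph has degree at most $2$, so an independent set contains at least a third of its vertices. On this set, of size $k'$ say, no entry has been flipped. Hence $B$ contains an identity matrix of order $k'$ or its complement, which forces $k'\le r+1$. Thus $k\le s/2+3(r+1)\le s$.

On any $k$ points, $\Fc$ has at most $2^r+k$ traces, because all but $k$ of the $f_i$ agree there with a row of $B$. The inequality $2^k\le2^r+k$ implies $k\le r+1$. \qed

\paragraph{Proof of Corollary~\ref{cor:logrank}.}
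Since $v\le s$, Theorems~\ref{thm:rank} and~\ref{thm:cover} give $\rho_n(\Fc,d,2d)\le a\log(n)/n$ for $n\ge16d\log(4d)$, where $a=Cd^3(d+s)\{s\chi(2d)+d^2\}$. This is at most $1$ for $n\ge2a\log a$. As $\log\chi(2d)\le Cd$, the upper bound follows.

For the lower bound, take the family of Theorem~\ref{thm:cover} with $r=d-1$, and let $n=\max\{n^*(s,d),C_0d^2\}$. Theorem~\ref{thm:rank} gives
\[
c\,\chi(d-1)\le s_{d-1}(\Fc)\le32n+3d^2\le32\,n^*(s,d)+Cd^2.
\]
Part (a) now follows from \eqref{eq:chi}. By the two bounds, and because $n^*$ is nondecreasing in $d$, $\log n^*(s,d)$ is polynomially bounded in $\log(2sd)$ if and only if $\log\chi(r)$ is polynomially bounded in $\log r$. This is part (b). \qed

\section{Proof of Theorem~\ref{thm:cv}}

The event $\Omega_n$ has probability tending to one. On it, the normal equations give $P_n(\hat f-\Pi f)=P_n(\eps_f)$, and so
\[
\hat\alpha_f-P(f)=P(\hat f-\Pi f)=P_n(\eps_f)-(P_n-P)(\hat f-\Pi f).
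\]
By \eqref{eq:excess} and the Cauchy--Schwarz inequality,
\[
T_n\le\sup_{f\in\Fc}\frac{|P_n(\eps_f)|}{\sigma_f}+2\,|(P_n-P)(\hbar)|_2\,Z_n.
\]
Proposition~\ref{prop:ratio} with $\phi=1$ and $\kappa=1$ shows that the first term is $O_\pr(\sqrt{(d_n+\log\log n)/n})$. With $\phi=\hbar$ it gives $Z_n=O_\pr(1+\sqrt{d_nK_n/n})$, because $\ell(x)/x$ is bounded on $[1,\infty)$. Finally, $|(P_n-P)(\hbar)|_2=O_\pr(\sqrt{d_n/n})$. This proves the upper bound.

For the lower bound, use Steps~3 and~4 of Appendix~\ref{app:main} with $K=d=d_n$. The cells cover $(0,1]$, so the constants are in the model. The response indexed by $(k,u)$ has integration error $\{F_k(u)-u\}/d$, whence $T_n^2=R_n/d$ for these responses. It follows that $\med(T_n^2)\ge c\{d_n+\ell(n/d_n)\}/n$. When $d_n^2=O(n)$, the term $\ell(n/d_n)$ is of order $\log\log n$. \qed

\section{Results quoted from the literature}

\begin{description}
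\item[(F1)] \citep[Theorem~2.1 of the arXiv version]{Atminas}. For each $s$ there is $t$ with the following property. If a finite bipartite graph contains no induced matching with $s+1$ edges and no induced bipartite complement of one, then each side can be partitioned into $t$ possibly empty parts so that no two parts induce a subgraph containing an induced matching with two edges.

We apply this to the incidence graph between a finite family $\Fc$ with $s(\Fc)\le s$ and the atoms of the partition it generates. It gives a partition $(\Fc_a)_{a\le t}$ of $\Fc$ and a measurable partition $(\Xc_j)_{j\le t}$ of $\Xc$ such that each $\{f\1_{\Xc_j}:f\in\Fc_a\}$ is a chain.

\item[(F2)] \citep[Theorem~5.1.1]{Tropp}. Under Condition~\ref{cond:h}, $\pr\{\lambda_{\min}(H_n)<1/2\}\le d\,e^{-n/(8K)}$.

\item[(F3)] \citep[Theorem~3.5]{Pinelis}. If the vectors $z_i$ in a Hilbert space satisfy $\sum_i|z_i|_2^2\le V$ and the $\eta_i$ are independent Rademacher variables, then $\pr(\max_k|\sum_{i\le k}\eta_iz_i|_2^2>x)\le2e^{-x/(2V)}$.

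\item[(F4)] Suppose a class of functions is bounded by $U$ and its subgraphs have VC dimension at most $w\ge1$. Then its covering numbers at radius $\eta U$ in every $L^2(Q)$ are at most $(C/\eta)^{Cw}$, for $0<\eta<1$ \citep[Theorem~2.6.7]{VW}. Suppose a countable class bounded by $U$ has such covering numbers at most $(D/\eta)^w$, with $D\ge3\sqrt e$ and $w\ge1$, and second moments at most $\nu^2\le U^2$. Then, by symmetrization and \citet[Proposition~2.1]{GG},
\[
\E\sup_g|(P_n-P)(g)|\le C\left\{\nu\sqrt{\frac{w\log(DU/\nu)}{n}}+\frac{Uw\log(DU/\nu)}{n}\right\}.
\]

\item[(F5)] \citep{Jaeschke,Eicker}. If $F$ is the empirical distribution function of $N$ independent uniform variables on $(0,1)$, then, in probability as $N\to\infty$,
\[
\frac{N}{2\log\log N}\sup_{0<u<1}\frac{\{F(u)-u\}^2}{u(1-u)}\to1.
\]

\item[(F6)] \citep[with Carath\'eodory's theorem]{KW}. If $z_1,\ldots,z_m$ span $\reals^k$, there is a probability vector $\xi$ with at most $k(k+1)/2+1$ nonzero entries such that $z_j^\T(\sum_i\xi_iz_iz_i^\T)^{-1}z_j\le k$ for all $j$.

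\item[(F7)] \citep[with linear programming duality]{Lovasz}. Suppose the smallest cover of an $N$-element set by members of a given family has size $k$. Then the fractional cover number $k^*\ge1$ satisfies $k\le(1+\log N)k^*$, and some probability measure gives mass at most $1/k^*$ to every member of the family.
\end{description}

\end{document}
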